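# What Is the Hessian Worth in Score-Based Sampling? Sharp Second-Order Wasserstein Rates and a Sampler That Needs No Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers can be accelerated with an estimate of the Hessian of the log density. We ask how much this information is worth in Wasserstein-2 distance. For the local linearization sampler of Yu and Yu, whose original error bound after $N$ steps is $\widetilde O(d/N)$, we prove the bound $O(\sqrt d/N^2)$. Hence $O(d^{1/4}\varepsilon^{-1/2})$ iterations give accuracy $\varepsilon$. The target need be neither smooth nor log-concave: we assume only a Poincaré inequality for its denoising posteriors. A midpoint scheme that replaces the Hessian by a second score evaluation has the same rate, and a Gaussian example shows that the rate is exact for both. Conversely, the Hessian can replace the score. Given the mean of the data, $\widetilde O(d/\varepsilon^2)$ Hessian evaluations produce a sample with no score evaluation at all.

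## 1 Introduction

*Diffusion models* turn noise into data by simulating a backward stochastic differential equation (SDE) whose drift contains the score of the noised data [SSK+21]. Every step of the simulation calls a learned model. Convergence theory studies how many calls are needed, and how accurate each must be.

One part of this theory works with KL divergence or total variation. There, Hessian information is known to accelerate sampling [LJLS25], and matching the posterior covariance lowers the path KL divergence from order $1/N$ to $1/N^2$ [AEFJ26]. Another part works with the Wasserstein distance $W_2$. There, first-order samplers have error of order $\sqrt d/N$, which cannot be improved [GNZ25, AVD25, Koi26].

Yu and Yu [YY25] brought the Hessian into the Wasserstein setting with a sampler based on local linearization [SO98]. For strongly log-concave targets with Lipschitz Hessians, their discretization bound has order $dh$ for step size $h$. This does not separate their sampler from the first-order methods just mentioned. Their sampler also takes three learned inputs: the score, the Hessian, and a term containing third derivatives.

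In this work, we ask which of these inputs are needed and what the Hessian contributes. Our results are as follows.

- In Section 3.1, we show that local linearization has error $O(\sqrt d/N^2)$ on an explicit grid, with no smoothness assumption. The third input is redundant, and the Hessian error is damped by a factor $1/N$.
- In Sections 3.2 and 3.3, we show that one extra score evaluation per step gives the same rate, and that the rate is exact for both schemes.
- In Section 4, we give a sampler that uses only Hessians and the mean of the data.

The table compares the bounds for data with second moment $O(d)$. The assumptions differ between papers.

| Input per step | Scheme | $W_2$ error | Source |
|---|---|---|---|
| score | DDPM | $\Theta(\sqrt d/N)$, up to logarithms | [AVD25, Koi26] |
| score and Hessian | local linearization | $\widetilde O(d/N)$ | [YY25] |
| score at two points | Heun, for the flow ODE | $O(d/N^2)$ | [VD26] |
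| score and Hessian | local linearization | $\Theta(\sqrt d/N^2)$ | Theorems 1, 5 |
| score at two points | midpoint | $\Theta(\sqrt d/N^2)$ | Theorems 4, 5 |
| Hessian only | score-free | $\widetilde O(\sqrt{d/N})$ | Theorem 6 |

To our knowledge, these are the first $W_2$ bounds of order $\sqrt d/N^2$ for discretizations of the backward SDE, and the first guarantee for a diffusion sampler that never evaluates the score.

**More Related Work.** The closest rate for diffusion models is that of Vardanyan and Dalalyan [VD26], obtained under a bound on posterior covariances. They also use a graded grid, and their discretization sum has the same form as ours with an extra factor $\sqrt d$. Higher-order SDE schemes are studied in $W_2$ by [PTW26]. For general data, [JY26] obtains $\widetilde O(d/\sqrt\varepsilon)$ steps in KL divergence.

For smooth strongly log-concave targets, [CCLZ26a] proves the sharp rate $d^{1/4}\varepsilon^{-1/2}$ for a midpoint discretization of *underdamped* Langevin dynamics. As we do, it goes beyond pathwise coupling by using Gaussian integration by parts and transport interpolations. More elaborate algorithms have better dimension dependence for well-conditioned targets [CCLZ26b, Ope26], or polylogarithmic dependence on the accuracy [CCDR26]. Our lower bound concerns the two schemes and is not an oracle lower bound.

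Our proofs use the telescoping argument of weak error analysis [TT90] and the iterated Poincaré inequality familiar from higher-order concentration [GS19]. Section 4 builds on stochastic localization [Eld13, Mon23], and its stability mechanism is that of the Kalman–Bucy filter.

**Outline.** Section 2 describes the schemes, Sections 3 and 4 state the results, and Section 5 discusses their limits. The proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. For random $Z$, we set $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ and denote its law by $\mathcal L(Z)$. The derivative in direction $v$ is $\partial_v$. Unless stated otherwise, $C$ and $\lesssim$ involve constants depending only on the number $K$ in Assumption 1.

## 2 Background and Our Setting

**Framework.** The forward process is $dX_t=-\frac12X_t\,dt+dB_t$ with $X_0\sim p_0$. Its law $p_t$ is that of $\alpha_tX_0+\sigma_t\xi$, where $\alpha_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $\xi$ is standard Gaussian. Put
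$$\gamma(t,x)=\tfrac12x+\nabla\log p_t(x),\qquad L(t,x)=\nabla\gamma(t,x),\qquad R=\sqrt d+\|X_0\|.$$
The backward SDE started at noise level $t$ is
$$dY_r=\gamma(t-r,Y_r)\,dr+dW_r. \tag{2.1}$$

Let $\mu_{t,x}$ be the law of $X_0$ given $X_t=x$, with mean $a(t,x)$ and covariance $A(t,x)$. Tweedie's formulas read
$$\nabla\log p_t=\frac{\alpha_ta-x}{\sigma_t^2},\qquad \nabla a=\frac{\alpha_t}{\sigma_t^2}A,\qquad \nabla^2\log p_t=\frac{\alpha_t^2}{\sigma_t^4}A-\frac{I}{\sigma_t^2}. \tag{2.2}$$
By the Fokker–Planck equation, $s=\nabla\log p_t$ satisfies $\partial_ts=\frac12s+(\nabla s)\gamma+\frac12\Delta s$. With $\mathcal D=-\partial_t+\gamma\cdot\nabla+\frac12\Delta$, this equation and its gradient become
$$\mathcal D\gamma=\tfrac14x,\qquad \mathcal DL=\tfrac14I-L^2. \tag{2.3}$$

**Score Matching.** We are given an estimate $s_*$ of the score and set $\hat\gamma=\frac12x+s_*$. We are also given an estimate $\hat L$ of $L$, obtained for instance by second-order score matching [MSLE21].

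**Discretization Schemes.** Fix a grid $T=t_0>\dots>t_N>0$ with $t_N\le1$. Write
$$h_n=t_n-t_{n+1},\qquad \eta_n=h_n/\sigma_{t_n}^2 .$$
Both schemes start from $\vartheta_0\sim\mathcal N(0,\sigma_T^2I)$ and return the denoised point
$$\hat X=\alpha_{t_N}^{-1}\big(\vartheta_N+\sigma_{t_N}^2s_*(t_N,\vartheta_N)\big).$$

• **Local linearization (SO).** Let $\varphi_1(z)=(e^z-1)/z$ and $\varphi_2(z)=(e^z-1-z)/z^2$. The step of [YY25] from $x$ is Gaussian with covariance $h\varphi_1(2hL)$ and mean
$$x+h\varphi_1(hL)\gamma+h^2\varphi_2(hL)M,\qquad M=\tfrac12\Delta\gamma-\partial_t\gamma .$$
In that paper, $M$ has its own estimator. By (2.3), however, $M=\frac14x-L\gamma$, so the third derivatives cancel. Estimating $M$ by $\frac14x-\hat L\hat\gamma$ gives
$$\vartheta_{n+1}\sim\mathcal N\Big(\vartheta_n+h_n\hat\gamma+\tfrac14h_n^2\,\varphi_2(h_n\hat L)\,\vartheta_n,\ \ h_n\varphi_1(2h_n\hat L)\Big), \tag{2.4}$$
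where $\hat\gamma$ and $\hat L$ are evaluated at $(t_n,\vartheta_n)$.

• **Midpoint (MP).** This is the randomized midpoint scheme of [YY25] with its uniform variable fixed at $1/2$. For independent standard Gaussians $\xi_n',\xi_n''$,
$$\begin{aligned}
\vartheta_{n+1/2}&=\vartheta_n+\tfrac12h_n\,\hat\gamma(t_n,\vartheta_n)+\sqrt{h_n/2}\;\xi_n',\\
\vartheta_{n+1}&=\vartheta_n+h_n\,\hat\gamma(t_n-\tfrac12h_n,\vartheta_{n+1/2})+\sqrt{h_n/2}\,(\xi_n'+\xi_n'').
\end{aligned}$$

## 3 Wasserstein Convergence Analysis of Second-Order Schemes

We make a single assumption on the data.

**Assumption 1.** We have $\|X_0\|<\infty$, and there is $K\ge1$ such that, for all $t>0$, all $x$ and all smooth $f$,
$$\operatorname{Var}_{\mu_{t,x}}(f)\le K\sigma_t^2\int|\nabla f|^2\,d\mu_{t,x}.$$

The following targets satisfy it.

- Every $m$-strongly log-concave law does, with $K=1/\min(1,m)$, by the Brascamp–Lieb inequality. The density may be nonsmooth or restricted to a convex set.
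- Every mixture of unit-covariance Gaussians with centers in a ball of radius $r$ does, with $K=e^{4r^2}$. Each posterior is a mixture of Gaussians of variance $\sigma_t^2$ with centers in a ball of radius $r'=\sigma_t^2r$, so its Poincaré constant is at most $\sigma_t^2e^{4r'^2/\sigma_t^2}$ [BGMZ18].
- Perturbing the log density by a function of oscillation $b$ multiplies $K$ by at most $e^b$. Products of any number of factors keep the largest $K$.

As in [YY25], estimation errors are measured along the iterates. We allow them to grow as the noise vanishes.

**Assumption 2.** At each point $(t,\vartheta)$ where the scheme evaluates $s_*$, we have $\sigma_t\|s_*(t,\vartheta)-\nabla\log p_t(\vartheta)\|\le\varepsilon_{sc}\le R$.

**Assumption 3.** At each point $(t_n,\vartheta_n)$, the matrix $\hat L$ is symmetric, $\|\hat L\|_{\rm op}\le K\sigma_{t_n}^{-2}$, and $\sigma_{t_n}^2\|\hat L-L\|\le\varepsilon_L$.

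The true matrix $L$ obeys the same operator bound. Clipping the eigenvalues of $\hat L$ therefore enforces it without increasing $\varepsilon_L$.

### 3.1 Local Linearization

**Theorem 1.** *Suppose that Assumptions 1–3 hold. There is $\eta_*=\eta_*(K)>0$ such that, on every grid with $\max_n\eta_n\le\eta_*$,*
$$W_2(\mathcal L(\hat X^{\sf SO}),p_0)\lesssim R\,(e^{-T}+\sigma_{t_N})+R\sum_{n<N}\alpha_{t_n}\sigma_{t_n}\eta_n^3+\varepsilon_{sc}+\varepsilon_L\sum_{n<N}\alpha_{t_n}\sigma_{t_n}\eta_n^2 .$$

To obtain a rate, let $k=\lceil16/\eta_*\rceil$ and $N\ge k$, and define the grid by
$$e^{t_n}-1=\Big(\frac{N-n+k}{n+k}\Big)^8,\qquad 0\le n\le N. \tag{3.1}$$

**Corollary 2.** *On the grid (3.1),*
$$W_2(\mathcal L(\hat X^{\sf SO}),p_0)\lesssim\frac{R}{N^2}+\varepsilon_{sc}+\frac{\varepsilon_L}{N}.$$

The three terms have distinct origins.

- The **first term** collects initialization, early stopping and discretization. If $\|X_0\|\lesssim\sqrt d$, it falls below $\varepsilon\le1$ after $O(d^{1/4}\varepsilon^{-1/2})$ iterations. For $1$-strongly log-concave data the constant is universal.
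- The **second term** is the score error.
- The **third term** is the Hessian error. At accuracy $\varepsilon$, a Frobenius error of order $d^{1/4}\sqrt\varepsilon$ is tolerated.

The grading is there to handle nonsmooth data. In the smooth setting of [YY25], constant steps lose only a logarithm in the discretization term.

**Theorem 3.** *Suppose that Assumption 1 holds, and that $\|L\|_{\rm op}\le\Lambda$ and $|\partial_vL|\le\Lambda|v|$ everywhere. Suppose that $\hat L$ is symmetric with $\|\hat L\|_{\rm op}\le\Lambda$, and that $\|\hat\gamma-\gamma\|\le\varepsilon_{sc}\le R$ and $\|\hat L-L\|\le\varepsilon_L$ along the iterates. Run (2.4) with constant step $h\le h_*(K,\Lambda)$ from $T=Nh$ down to $t_N=0$. Then*
$$W_2(\mathcal L(\vartheta_N),p_0)\le C_{K,\Lambda}\big(Re^{-T}+Rh^2\log(1/h)+\varepsilon_{sc}+h\,\varepsilon_L\big).$$

The conditions on $p_0$ follow from Assumptions 1 and 7 of [YY25]. Compared with their Theorem 6, and for $\|X_0\|\lesssim\sqrt d$, the term $dh$ becomes $\sqrt d\,h^2\log(1/h)$. The factor $\sqrt h$ on the Hessian error becomes $h$, and the strong concavity constant need not exceed $1/2$.

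The gain comes from comparing laws rather than paths. The leading error of a Gaussian step is a missing third cumulant, and the rest of the backward process smooths it.

### 3.2 The Midpoint Method

**Theorem 4.** *Under Assumptions 1 and 2, the bounds of Theorem 1 and Corollary 2 hold for $\hat X^{\sf MP}$, with the $\varepsilon_L$ terms removed.*

### 3.3 A Matching Lower Bound

**Theorem 5.** *There are universal constants $v\in(\frac12,1)$ and $c,C,h_\circ>0$ with the following property. Let $p_0=\mathcal N(0,vI)$ and let all estimates be exact. On every grid with $T\ge2$, $t_N\le1$ and $\max_nh_n\le h_\circ$, both SO and MP satisfy*
$$W_2(\mathcal L(\hat X),p_0)\ge\sqrt d\,\Big(\frac c{N^2}-C(e^{-T}+t_N)\Big).$$

This target has $K=1$, and we may take $\eta_*\le h_\circ$. On the grid (3.1) we have $e^{-T}+t_N\lesssim N^{-8}$. Thus $\sqrt d/N^2$ is the exact worst-case rate of both schemes, and no other small-step grid with negligible truncation improves it. In this comparison, the Hessian is worth one additional score evaluation per step.

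## 4 Sampling without the Score

Local linearization predicts how the drift changes during a step, and then discards the prediction in favor of a fresh score evaluation. We now keep such predictions and never evaluate the score. Some first-order information is unavoidable, since all the laws $\mathcal N(b,I)$ have the same Hessians at every noise level. The mean of the data turns out to be enough.

The scheme is simplest in the coordinates
$$\tau=\alpha_t^2/\sigma_t^2,\qquad y=\alpha_tx/\sigma_t^2 .$$
In them, $\mu_{t,x}(dz)\propto e^{y\cdot z-\tau|z|^2/2}p_0(dz)$, and (2.1) becomes stochastic localization [Eld13, Mon23]:
$$dy=a\,d\tau+dB,\qquad da=A\,dB. \tag{4.1}$$
By (2.2), $A$ is an explicit affine function of the Hessian. We treat $a$ as a second state variable and discretize both equations.

Let $\delta_n=\tau_{n+1}-\tau_n$, let $y_0$ correspond to $\vartheta_0\sim\mathcal N(0,\sigma_T^2I)$, and let $\hat a_0$ be an estimate of $\mathbb EX_0$. With independent standard Gaussians $\xi_n$, set
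$$y_{n+1}=y_n+\delta_n\hat a_n+\sqrt{\delta_n}\,\xi_n,\qquad \hat a_{n+1}=\hat a_n+\sqrt{\delta_n}\,\hat A_n\xi_n. \tag{4.2}$$
Here $\hat A_n$ estimates $A(t_n,\vartheta_n)$ at $\vartheta_n=\sigma_{t_n}^2y_n/\alpha_{t_n}$. The output is $\hat a_N$.

**Assumption 4.** For each $n$, we have $0\preceq\hat A_n\preceq K\sigma_{t_n}^2I$ and $\|\hat A_n-A(t_n,\vartheta_n)\|\le\sigma_{t_n}^2\varepsilon_A$.

In terms of $L$, the error condition reads $\sigma_t^2\|\hat L-L\|\le e^{-t}\varepsilon_A$. It matches Assumption 3 at low noise and is stronger at high noise.

**Theorem 6.** *Under Assumptions 1 and 4, the scheme (4.2) on the grid (3.1) satisfies*
$$W_2(\mathcal L(\hat a_N),p_0)\lesssim\Big(\frac R{\sqrt N}+\varepsilon_A+|\hat a_0-\mathbb EX_0|\Big)\log N .$$

For $\|X_0\|\lesssim\sqrt d$ this gives $\widetilde O(d/\varepsilon^2)$ iterations, the complexity that [YY25] proves for the Euler scheme with scores.

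One might expect an uncorrected prediction to drift away from the true denoiser. In continuous time, however, the error $e=\hat a-a$ solves $de=-Ae\,d\tau+(\hat A-A)\,dB$. Since $A$ is a covariance matrix, the drift never amplifies past errors, whatever the data distribution.

## 5 Discussion

Combined with the score, the Hessian raises the Wasserstein order from one to two while keeping the factor $\sqrt d$. Without the score, it still suffices for sampling. We do not claim that the rate in Theorem 6 is sharp, and it would be interesting to know whether (4.2) attains $\sqrt d/N$. Our estimation errors are measured along the iterates rather than under $p_t$. Passing to the training loss is a separate problem that we do not address.

## References

- [AEFJ26] M. S. Akhtar, A. El Gadarri, V. F. Farias, A. D. Jozefiak. The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.
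- [AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- [AVD25] V. Arsenyan, E. Vardanyan, A. Dalalyan. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. arXiv:2506.09681.
- [BGMZ18] J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 2018.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- [CCLZ26a] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
- [CCLZ26b] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
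- [GNZ25] X. Gao, H. M. Nguyen, L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. *JMLR*, 2025.
- [GS19] F. Götze, H. Sambale. Higher order concentration in presence of Poincaré-type inequalities. *High Dimensional Probability VIII*, 2019.
- [JY26] N. Jain, Z. Yin. Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754.
- [Koi26] Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
- [LJLS25] Y. Liang, P. Ju, Y. Liang, N. Shroff. Broadening target distributions for accelerated diffusion models via a novel analysis approach. *ICLR*, 2025.
- [Mon23] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- [MSLE21] C. Meng, Y. Song, W. Li, S. Ermon. Estimating high order gradients of the data distribution by denoising. *NeurIPS*, 2021.
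- [Ope26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
- [PTW26] E. Pfarr, R. Timofte, F. Werner. Stochastic sampling for generative diffusion models: from Euler–Maruyama to higher-order schemes. arXiv:2601.18425.
- [SO98] I. Shoji, T. Ozaki. Estimation for nonlinear stochastic differential equations by a local linearization method. *Stoch. Anal. Appl.*, 1998.
- [SSK+21] Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- [TT90] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.
- [VD26] E. Vardanyan, A. Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447.
- [YY25] Y. Yu, L. Yu. Advancing Wasserstein convergence analysis of score-based models: insights from discretization and second-order acceleration. arXiv:2502.04849, February 2025.

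## A Proofs for Section 3

We use three auxiliary lemmas, proved in Appendix C. Let $\Pi_t$ denote the Markov kernel $x\mapsto\mu_{t,x}$.

**Lemma 7.** *For smooth $f$ with bounded gradient and every $j\ge1$,*
$$|\nabla^j\Pi_tf(x)|\le j!\,K^{(j+1)/2}\,\alpha_t^j\,\sigma_t^{1-j}\Big(\int|\nabla f|^2d\mu_{t,x}\Big)^{1/2}.$$

Apply Assumption 1 and Lemma 7 to $f(z)=v\cdot z$. Since $\partial_vL=\alpha_t\sigma_t^{-2}\nabla^2(v\cdot a)$, formula (2.2) gives
$$0\preceq A\preceq K\sigma_t^2I,\qquad\|L\|_{\rm op}\le K\sigma_t^{-2},\qquad|\partial_vL|\lesssim\sigma_t^{-3}|v|. \tag{A.1}$$
The density of $\mu_{t,x}$ relative to $p_0$ is a decreasing function of $|x-\alpha_tz|$. Chebyshev's association inequality therefore gives $\int|x-\alpha_tz|^2d\mu_{t,x}\le\mathbb E|x-\alpha_tX_0|^2$. Using this at $x$ and at $0$, together with (2.2) and (A.1), we get the growth bounds
$$|\nabla\log p_t(x)|\le(|x|+R)\,\sigma_t^{-2},\qquad|a(t,x)|\le R+K\alpha_t|x|. \tag{A.2}$$
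The first also appears in [VD26].

We measure each error after the exact backward process has acted on it, through
$$D_t(Z,Z')=W_2\big(\mathcal L(Z)\Pi_t,\ \mathcal L(Z')\Pi_t\big).$$

**Lemma 8.** *Let $(Z_\theta)_{\theta\in[0,1]}$ be square-integrable random vectors, and let $S_{j,\theta}$ be random $j$-tensors on the same space. Suppose that for each $G\in C_b^\infty$ the map $\theta\mapsto\mathbb EG(Z_\theta)$ is absolutely continuous, with derivative $\sum_{j=1}^4\mathbb E\langle S_{j,\theta},\nabla^jG(Z_\theta)\rangle$. Then*
$$D_t(Z_0,Z_1)\lesssim\alpha_t\sup_\theta\sum_{j=1}^4\sigma_t^{1-j}\|S_{j,\theta}\|.$$

Linear interpolation between two vectors gives
$$D_t(Z,Z')\lesssim\alpha_t\|Z-Z'\|. \tag{A.3}$$
Suppose instead that $Z,Z'$ are conditionally Gaussian with random parameters $(m,\Sigma)$ and $(m',\Sigma')$. Interpolating the parameters gives $S_1=m'-m$ and $S_2=\frac12(\Sigma'-\Sigma)$, so
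$$D_t(Z,Z')\lesssim\alpha_t\big(\|m-m'\|+\sigma_t^{-1}\|\Sigma-\Sigma'\|\big). \tag{A.4}$$

**Lemma 9.** *If $\eta_*$ is small enough, both schemes satisfy $\|\vartheta_n\|\lesssim R\,\sigma_{t_n}^{-3}$.*

**Reduction to one step.** Let $Y^{(n)}$ be the result of running (2.1) for time $h_n$ from $(t_n,\vartheta_n)$. The Markov property gives $\mathcal L(\vartheta_n)\Pi_{t_n}=\mathcal L(Y^{(n)})\Pi_{t_{n+1}}$. Also $p_0=p_T\Pi_T$, and (A.3) gives $D_T(\vartheta_0,X_T)\lesssim e^{-T}\|X_0\|$. Finally, by (A.1), a draw from $\mu_{t,x}$ is within $\sqrt{Kd}\,\sigma_t$ of $a(t,x)$ in root mean square. For any sequence $(\vartheta_n)$ with our initialization and any output $\hat X$, the triangle inequality yields
$$W_2(\mathcal L(\hat X),p_0)\lesssim R(e^{-T}+\sigma_{t_N})+\|\hat X-a(t_N,\vartheta_N)\|+\sum_{n<N}D_{t_{n+1}}(Y^{(n)},\vartheta_{n+1}). \tag{A.5}$$
For SO and MP, the middle term is at most $\sigma_{t_N}\varepsilon_{sc}/\alpha_{t_N}\lesssim R\sigma_{t_N}$.

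### A.1 Proof of Theorem 1 and Corollary 2

We first compare an exact step with the Gaussian that has the same first two moments.

**Proposition 10.** *Let $h\le1$ and $t'=t-h>0$. Suppose that $h\|L\|_{\rm op}\le1$ and $|\partial_vL|\le\beta|v|$ on $[t',t]\times\mathbb R^d$. Let $Y$ solve (2.1) from a square-integrable point $x$. Given $x$, let $Z$ be Gaussian with parameters*
$$m_0=\cosh(\tfrac h2)\,x+2\sinh(\tfrac h2)\,\gamma(t,x),\qquad\Sigma_0=\sinh(h)\,I+4\sinh^2(\tfrac h2)\,L(t,x).$$
*Then $D_{t'}(Y_h,Z)\lesssim\alpha_{t'}\sqrt d\,\big(h^3\beta\sigma_{t'}^{-2}+h^5\beta^2\sigma_{t'}^{-3}\big)$.*

**Proof.** Put $u=h-r$ and $c_u=4\sinh^2(u/2)$, and evaluate $\gamma$ and $L$ at $(t-r,Y_r)$. Apply Tweedie's formulas with $p_{t'}$ as the data law. They show that the conditional mean and covariance of $Y_h$, given the path up to time $r$, are
$$m_r=\cosh(\tfrac u2)\,Y_r+2\sinh(\tfrac u2)\,\gamma,\qquad\Sigma_r=\sinh(u)\,I+c_uL .$$
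We have $\Sigma_r\succ0$ for $r<h$, because the conditional law has a density. Both $m_r$ and $\Sigma_r+m_rm_r^\top$ are martingales. With $J=\cosh(\frac u2)I+2\sinh(\frac u2)L$, Itô's formula therefore gives
$$dm_r=J\,dW_r,\qquad d\Sigma_r=-J^2\,dr+c_u\sum_i\partial_iL\,dW_r^i .$$

For $G\in C_b^\infty$, set $\Phi(m,\Sigma)=\mathbb EG(m+\Sigma^{1/2}\xi)$, so that $\nabla_\Sigma\Phi=\frac12\nabla_m^2\Phi$. In Itô's formula for $\Phi(m_r,\Sigma_r)$, the drift of $\Sigma_r$ cancels the quadratic variation of $m_r$. With $Z_r=m_r+\Sigma_r^{1/2}\xi$ and $\xi$ independent of $Y$, what remains is
$$\frac d{dr}\mathbb EG(Z_r)=\frac{c_u}2\,\mathbb E\Big\langle\sum_iJe_i\otimes\partial_iL,\nabla^3G(Z_r)\Big\rangle+\frac{c_u^2}8\,\mathbb E\Big\langle\sum_i\partial_iL\otimes\partial_iL,\nabla^4G(Z_r)\Big\rangle .$$

The first tensor has norm at most $\|J\|_{\rm op}\beta\sqrt d\lesssim\beta\sqrt d$. The second has the same Frobenius norm as the Gram matrix $(\langle\partial_iL,\partial_jL\rangle)_{ij}$. This $d\times d$ matrix has operator norm at most $\beta^2$, hence Frobenius norm at most $\beta^2\sqrt d$. The family $Z_r$ runs from $Z$ to $Y_h$, and $c_u\lesssim h^2$. Lemma 8 with $\theta=r/h$ completes the proof. ∎

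Now fix $n$. Write $t=t_n$, $h=h_n$, $\eta=\eta_n$, $\alpha=\alpha_t$, $\sigma=\sigma_t$, $x=\vartheta_n$ and $D=D_{t-h}$. Write $\gamma_0=\gamma(t,x)$ and $L_0=L(t,x)$. We take $\eta_*\le1/(4K)$. Since $\sigma^2-\sigma_{t-h}^2\le h=\eta\sigma^2$, the values of $\alpha_r$ and $\sigma_r$ on $[t-h,t]$ are comparable to $\alpha$ and $\sigma$.

Set $\rho=\sqrt d+\sigma^3(|x|+R)$. By (A.2) and Lemma 9,
$$|x|\le\rho\sigma^{-3},\qquad|\gamma_0|\le2\rho\sigma^{-5},\qquad\|\rho\|\lesssim R. \tag{A.6}$$
Given $x$, let
$$\Gamma\sim\mathcal N\big(x+h\gamma_0+\tfrac18h^2x,\ \ hI+h^2L_0\big).$$
Its mean differs from $m_0$ by at most $Ch^3(|x|+|\gamma_0|)\lesssim\sigma\eta^3\rho$. Its covariance differs from $\Sigma_0$ by at most $Ch^3\sigma^{-2}\sqrt d$ in Frobenius norm. Proposition 10 with $\beta=C\sigma^{-3}$, followed by (A.4), gives
$$D(Y^{(n)},\Gamma)\lesssim\alpha\sigma\eta^3R. \tag{A.7}$$

Next compare $\Gamma$ with the step (2.4). Since $h\|\hat L\|_{\rm op}\le1/4$, we can expand $\varphi_1$ and $\varphi_2$.

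- The means differ by at most $h|\hat\gamma-\gamma_0|+Ch^3\sigma^{-2}|x|$.
- The covariances differ by at most $h^2|\hat L-L_0|+Ch^3\sigma^{-4}\sqrt d$.

By (A.4) and (A.6),
$$D(\Gamma,\vartheta_{n+1})\lesssim\alpha\sigma\big(\eta\,\varepsilon_{sc}+\eta^2\varepsilon_L+\eta^3R\big).$$
Insert this and (A.7) into (A.5). Theorem 1 follows because $\sum_n\alpha_{t_n}\sigma_{t_n}\eta_n\le\int_0^\infty(\alpha_t/\sigma_t)\,dt=\pi$.

For Corollary 2, let $\lambda=\log(e^t-1)$. Then $dt/d\lambda=\sigma_t^2$ and $\alpha_t\sigma_t\le e^{-|\lambda|/2}$. With $j_n=k+\min(n,N-1-n)\le2N$, the grid (3.1) satisfies
$$\eta_n\le\lambda_n-\lambda_{n+1}\le16/j_n\le\eta_*,\qquad\alpha_{t_n}\sigma_{t_n}\le(4j_n/N)^4 .$$
Consequently, for $1\le p\le4$,
$$\sum_n\alpha_{t_n}\sigma_{t_n}\eta_n^p\lesssim N^{1-p},\qquad\sum_n\eta_n\lesssim\log N,\qquad\sum_n\eta_n^2\lesssim1,\qquad\alpha_T+\sigma_{t_N}\lesssim N^{-4}. \tag{A.8}$$
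Substituting these bounds into Theorem 1 proves the corollary. ∎

### A.2 Proof of Theorem 3

In this subsection, constants may also depend on $\Lambda$. The score is Lipschitz and has mean zero under $p_t$, so $|\nabla\log p_t(x)|\lesssim|x|+R$. The proof of Lemma 9 then applies without its $1/t$ terms and gives $\|\vartheta_n\|\lesssim R$.

For $n\le N-2$, put $t'=t_{n+1}\ge h$. Repeating Section A.1 with $\beta=\Lambda$ and with $\|L\|_{\rm op},\|\hat L\|_{\rm op}\le\Lambda$ gives
$$D_{t'}(Y^{(n)},\vartheta_{n+1})\lesssim\alpha_{t'}\big(Rh^3\sigma_{t'}^{-2}+h\varepsilon_{sc}+h^2\sigma_{t'}^{-1}\varepsilon_L\big).$$
These terms sum to at most $C(Rh^2\log(1/h)+\varepsilon_{sc}+h\varepsilon_L)$.

In the last step $D_0=W_2$, and we use a coupling. In the notation of Proposition 10, $Y_h=m_0+\int_0^hJ\,dW_r$. Realize the noise in (2.4) as $\int_0^he^{(h-r)\hat L}dW_r$. The means differ in $\|\cdot\|$ by at most $h\varepsilon_{sc}+Ch^3R$.

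By (2.3) and Itô's formula, $\|L(h-r,Y_r)-L(h,Y_0)\|\lesssim\sqrt{hd}$. Hence $\|J-e^{(h-r)\hat L}\|\lesssim h\varepsilon_L+h^{3/2}\sqrt d$. By Itô's isometry, the last step contributes at most $C(h\varepsilon_{sc}+h^{3/2}\varepsilon_L+h^2R)$. Telescoping as in (A.5) proves the theorem. ∎

### A.3 Proof of Theorem 4

Keep the notation of Section A.1. By (A.5) and (A.7), it suffices to show that
$$D(\Gamma,\vartheta_{n+1})\lesssim\alpha\sigma(\eta\,\varepsilon_{sc}+\eta^3R).$$
Let $u=h/2$ and $\phi(w)=\gamma(t-u,x+u\gamma_0+w)$. The midpoint step with exact scores is
$$Z=x+h\phi(W_u)+W_h .$$
Assumption 2 and (A.1) give $\|\vartheta_{n+1}-Z\|\lesssim h\varepsilon_{sc}/\sigma$. By (A.3), this accounts for the score term. It remains to compare $Z$ with $\Gamma$. The estimates below are conditional on $x$, and we integrate them using $\|\rho\|\lesssim R$ when applying Lemma 8.

**Step 1: the affine part of $\phi$.** Let $\bar L=\mathbb E\nabla\phi(W_u)$. We claim that
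$$\big|\mathbb E\phi(W_u)-\gamma_0-\tfrac14ux\big|\lesssim\eta^2\rho\,\sigma^{-1},\qquad|\bar L-L_0|\lesssim\eta\rho\,\sigma^{-2}. \tag{A.9}$$
For $r\le u$, set $V_r=x+r\gamma_0+W_r$, $g_r=\gamma(t-r,V_r)-\gamma_0$ and $L_r=L(t-r,V_r)$. By (2.3),
$$dg_r=(\tfrac14V_r-L_rg_r)\,dr+L_r\,dW_r,\qquad dL_r=(\tfrac14I-L_r^2-\partial_{g_r}L)\,dr+\sum_i\partial_iL\,dW_r^i .$$
By (A.6), $\|V_r\|\lesssim\rho\sigma^{-3}$, so Grönwall's inequality gives $\|g_r\|\lesssim\rho/\sigma$. Taking expectations in the two equations and using (A.1), we obtain $|\mathbb Eg_r|\lesssim\eta\rho/\sigma$ and the second bound in (A.9).

For a unit vector $v$, the Jacobian of $Lv$ is $\partial_vL$. The Gaussian Poincaré inequality therefore gives
$$\|L_rv-\mathbb EL_rv\|\lesssim\sqrt h\,\sigma^{-3},\qquad\|g_r-\mathbb Eg_r\|\lesssim\sqrt{hd}\,\sigma^{-2}.$$
Split $\mathbb E\langle L_rv,g_r\rangle$ into a product of means and a covariance, and take the supremum over $v$. This gives
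$$|\mathbb E[L_rg_r]|\lesssim\sigma^{-2}|\mathbb Eg_r|+h\sqrt d\,\sigma^{-5}\lesssim\eta\rho\,\sigma^{-3}.$$
The first bound in (A.9) now follows from (A.6) and the identity $\mathbb Eg_u-\frac14ux=\int_0^u(\frac14r\gamma_0-\mathbb E[L_rg_r])\,dr$.

**Step 2: the nonlinear part of $\phi$.** We use the classical Gaussian covariance identity. For smooth scalar functions $f,\psi$ with bounded gradients,
$$\operatorname{Cov}\big(f(W_u),\psi(W_u)\big)=u\,\mathbb E\langle\mathcal Tf(W_u),\nabla\psi(W_u)\rangle,$$
where $\mathcal Tf(w)=\int_0^1\mathbb E\nabla f\big(qw+\sqrt{u(1-q^2)}\,\xi\big)\,dq$. We apply $\mathcal T$ entrywise to vectors and matrices.

Let $F(w)=\phi(w)-\mathbb E\phi(W_u)-\bar Lw$ and $Z_\theta=Z-(1-\theta)hF(W_u)$. With $W_h-W_u$ held fixed, the Jacobian of $Z_\theta$ in $W_u$ is $I+hH$. Here $H=\theta\nabla\phi(W_u)+(1-\theta)\bar L$ is symmetric and $\|H\|_{\rm op}\lesssim\sigma^{-2}$. Since $F(W_u)$ is centered, the identity gives, with $Q=\mathcal TF$,
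$$\frac d{d\theta}\mathbb EG(Z_\theta)=hu\,\mathbb E\langle Q(W_u)(I+hH),\nabla^2G(Z_\theta)\rangle .$$

The matrix $Q(W_u)$ is also centered, because its mean is $\mathbb E\nabla F(W_u)=0$. We apply the identity again to the term containing $I$. This puts the derivative in the form required by Lemma 8, with
$$S_2=h^2u\,QH,\qquad S_3=hu^2\,(\mathcal TQ)(I+hH),$$
where the matrix acts on the last index.

By (A.1), both $|\nabla Q|$ and $|\mathcal TQ|$ are at most $C\sqrt d\,\sigma^{-3}$. The Gaussian Poincaré inequality then gives $\|Q(W_u)\|\lesssim\sqrt{hd}\,\sigma^{-3}$. Thus
$$\sigma^{-1}\|S_2\|\lesssim\sigma\eta^{7/2}\sqrt d,\qquad\sigma^{-2}\|S_3\|\lesssim\sigma\eta^3\sqrt d,$$
and $D(Z_0,Z)\lesssim\alpha\sigma\eta^3\sqrt d$.

**Step 3: conclusion.** Given $x$, the vector $Z_0$ is Gaussian with mean $x+h\,\mathbb E\phi(W_u)$ and covariance $hI+h^2\bar L+\frac12h^3\bar L^2$. By (A.4) and (A.9), $D(Z_0,\Gamma)\lesssim\alpha\sigma\eta^3R$. ∎

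### A.4 Proof of Theorem 5

Here $p_t=\mathcal N(0,v_tI)$ with $v_t=1+w$ and $w=(v-1)e^{-t}<0$. The drift is $\gamma=\ell x$ with $\ell=\frac12-1/v_t$. The iterates have law $\mathcal N(0,V_nI)$, and $V_{n+1}=\kappa_n^2V_n+\Sigma_n$ for scalars $\kappa_n,\Sigma_n$ that we now compute.

For SO,
$$\begin{aligned}
\kappa&=1+h\ell+\tfrac14h^2\varphi_2(h\ell)=1+h\ell+\tfrac18h^2+\tfrac1{24}h^3\ell+O(h^4),\\
\Sigma&=h\varphi_1(2h\ell)=h+h^2\ell+\tfrac23h^3\ell^2+O(h^4).
\end{aligned}$$
For MP, let $\tilde\ell$ be the value of $\ell$ at time $t-h/2$. Using $-\partial_t\ell=\frac14-\ell^2$,
$$\begin{aligned}
\kappa&=1+h\tilde\ell\,(1+\tfrac12h\ell)=1+h\ell+\tfrac18h^2+O(h^4),\\
\Sigma&=\tfrac12h\big(1+(1+h\tilde\ell)^2\big)=h+h^2\ell+\tfrac18h^3+O(h^4).
\end{aligned}$$

The one-step variance defect is
$$\zeta(h,w)=\kappa^2(1+w)+\Sigma-(1+we^h).$$
It is analytic near the origin, and the expansions above give
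$$\zeta^{\sf SO}=-\frac{2w}{3(1+w)^2}\,h^3+O(h^4),\qquad\zeta^{\sf MP}=-\frac w{24}\,h^3+O(h^4).$$
At $w=0$, direct calculation gives $\zeta^{\sf SO}=0$ and $\zeta^{\sf MP}=h^4/64$. By analyticity,
$$\zeta(h,w)=\zeta(h,0)-h^3w\,\big(c_0+O(h+|w|)\big),\qquad c_0\in\{\tfrac23,\tfrac1{24}\}.$$

Fix $1-v$ and $h_\circ$ small. Then $\zeta_n\ge ch_n^3e^{-t_n}$ and $e^{-h_n}\le\kappa_n\le1$. Since $V_0-v_T=-ve^{-T}$, solving the recursion gives
$$V_N-v_{t_N}\ge c\sum_nh_n^3e^{-3t_n}-e^{-T}\ge c'N^{-2}-e^{-T}.$$
The last step is Hölder's inequality, applied to the steps that cover $[1,2]$.

The output is $\hat X=b\,\vartheta_N$ with $b=\alpha_{t_N}v/v_{t_N}\in[\frac14,1]$. Its variance per coordinate is
$$V=v-v\sigma_{t_N}^2/v_{t_N}+b^2(V_N-v_{t_N})\ge v+c''N^{-2}-e^{-T}-t_N .$$
The claim follows from $W_2(\mathcal L(\hat X),p_0)=\sqrt d\,|\sqrt V-\sqrt v|$. ∎

## B Proof of Theorem 6

In this section, $a$ and $A=\nabla_ya$ are functions of $(\tau,y)$. The partition function $\int e^{y\cdot z-\tau|z|^2/2}p_0(dz)$ is annihilated by $\partial_\tau+\frac12\Delta$. Differentiating its logarithm gives
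$$\partial_\tau a+Aa+\tfrac12\Delta a=0,\qquad\partial_\tau A+\partial_aA+A^2+\tfrac12\Delta A=0. \tag{B.1}$$

Fix $n$ and write $\sigma=\sigma_{t_n}$, $\delta=\delta_n$ and $\kappa=\kappa_n=\delta\sigma^2$. Since $|d\tau/dt|=\alpha_t^2\sigma_t^{-4}$, we have $\kappa_n\lesssim\alpha_{t_n}^2\eta_n$. For $\tau\ge\tau_n$, (A.1) and Lemma 7 give
$$0\preceq A\preceq K\sigma^2I,\qquad|\partial_vA|\lesssim\sigma^3|v| .$$

**Step 1: the prediction error.** Let $E_n=\|\hat a_n-a(\tau_n,y_n)\|$. Let $B$ be a Brownian motion, independent of the past, with $B_\delta=\sqrt\delta\,\xi_n$. For $r\le\delta$, let $a_r$ and $A_r$ be the values at $(\tau_n+r,\ y_n+r\hat a_n+B_r)$, and put $b_r=\hat a_n-a_r$. By (B.1),
$$db_r=-A_rb_r\,dr-A_r\,dB_r,\qquad dA_r=(\partial_{b_r}A-A_r^2)\,dr+\sum_i\partial_iA\,dB_r^i .$$
As $A_r\succeq0$, the first equation gives $\|b_r\|^2\le E_n^2+C\kappa\sigma^2d$. The second then gives
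$$\|A_r-A_0\|\lesssim\kappa\sigma E_n+\sigma^2\sqrt{\kappa d}. \tag{B.2}$$

The process $e_r=b_r+\hat A_nB_r$ satisfies $\|e_0\|=E_n$ and $\|e_\delta\|=E_{n+1}$, and
$$de_r=-A_r(e_r-\hat A_nB_r)\,dr+(\hat A_n-A_r)\,dB_r .$$
For $A\succeq0$ we have $-2e^\top A(e-w)\le\frac12w^\top Aw$. Combining this with Itô's formula, (B.2) and Assumption 4,
$$\frac d{dr}\|e_r\|^2\le\tfrac12K\sigma^2\|\hat A_nB_r\|^2+\|\hat A_n-A_r\|^2\lesssim\kappa\sigma^4d+\kappa^2\sigma^2E_n^2+\sigma^4\varepsilon_A^2 .$$
Integrating over $[0,\delta]$ yields
$$E_{n+1}^2\le(1+C\kappa^3)E_n^2+C\kappa^2\sigma^2d+C\kappa\sigma^2\varepsilon_A^2 .$$

By (A.8), the sums of $\kappa^3$ and of $\kappa\sigma^2$ over the grid are bounded, and the sum of $\kappa^2\sigma^2$ is at most $C/N$. In the original coordinates, $a(T,\cdot)$ is $K\alpha_T$-Lipschitz and $\mathbb Ea(T,X_T)=\mathbb EX_0$. Hence $E_0\le|\hat a_0-\mathbb EX_0|+C\alpha_TR$. The discrete Grönwall inequality gives
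$$\max_{n\le N}E_n\lesssim R/\sqrt N+\varepsilon_A+|\hat a_0-\mathbb EX_0|. \tag{B.3}$$

**Step 2: the sampling error.** Run the exact process (4.1) from $(\tau_n,y_n)$ with the same Brownian motion, and call its endpoint $y^*$. Since $da=A\,dB$, its drift stays within $C\sigma\sqrt{\kappa d}$ of $a(\tau_n,y_n)$ in root mean square. Thus
$$\|y^*-y_{n+1}\|\lesssim\delta\big(E_n+\sigma\sqrt{\kappa d}\big).$$
Returning to the original coordinates and applying (A.3),
$$D_{t_{n+1}}(Y^{(n)},\vartheta_{n+1})\lesssim\kappa E_n+\kappa^{3/2}\sigma\sqrt d .$$
By (A.8), these terms sum to at most $C\big(\log N\cdot\max_nE_n+\sqrt{d/N}\big)$. The middle term of (A.5) equals $E_N$, so (B.3) proves the theorem. ∎

## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 7

Let $\mu=\mu_{t,x}$ and $\mathcal E_v(z)=e^{v\cdot z}/\int e^{v\cdot z'}\mu(dz')$. Then $\mu_{t,\,x+\sigma_t^2v/\alpha_t}=\mathcal E_v\,\mu$. The measure $\mu$ has Gaussian tails, so we may differentiate under the integral:
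$$\nabla^j\Pi_tf(x)=(\alpha_t/\sigma_t^2)^j\int fP_j\,d\mu,\qquad P_j=\nabla_v^j\mathcal E_v\big|_{v=0}.$$
The $P_j$ are the Appell polynomials of $\mu$. They satisfy $P_0=1$ and $\int P_j\,d\mu=0$ for $j\ge1$.

Let $S$ be a symmetric $j$-tensor with slices $S^{(i)}$. The identity $\partial_{z_i}\mathcal E_v=v_i\mathcal E_v$ gives $\partial_{z_i}\langle S,P_j\rangle=j\langle S^{(i)},P_{j-1}\rangle$. Assumption 1 and induction on $j$ yield
$$\int\langle S,P_j\rangle^2d\mu\le(j!)^2(K\sigma_t^2)^j|S|^2 .$$
Since $P_j$ is centered, Cauchy–Schwarz and Assumption 1 give
$$\int f\,\langle S,P_j\rangle\,d\mu\le j!\,(K\sigma_t^2)^{(j+1)/2}\,|S|\Big(\int|\nabla f|^2d\mu\Big)^{1/2}.$$
Take the supremum over $|S|=1$. ∎

### C.2 Proof of Lemma 8

Let $\nu_\theta=\mathcal L(Z_\theta)\Pi_t$, which has finite second moment by (A.1) and (A.2). For $f\in C_c^\infty$, the function $G=\Pi_tf$ lies in $C_b^\infty$ by Lemma 7, and $\int f\,d\nu_\theta=\mathbb EG(Z_\theta)$. In particular, $\nu_\theta$ is narrowly continuous.

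The derivative of $\int f\,d\nu_\theta$ is linear in $f$. By Lemma 7 and Cauchy–Schwarz, it is bounded in absolute value by $\omega(\int|\nabla f|^2d\nu_\theta)^{1/2}$, where
$$\omega=C\alpha_t\sup_\theta\sum_j\sigma_t^{1-j}\|S_{j,\theta}\|.$$
Integrating by parts in $\theta$, we obtain
$$\Big|\iint\partial_\theta\psi\,d\nu_\theta\,d\theta\Big|\le\omega\Big(\iint|\nabla\psi|^2\,d\nu_\theta\,d\theta\Big)^{1/2}.$$
This holds first for finite sums of products $\chi(\theta)f(z)$ of test functions, and then by density for all $\psi\in C_c^\infty((0,1)\times\mathbb R^d)$.

The Riesz representation theorem provides a vector field $v_\theta$ with $\partial_\theta\nu_\theta+\operatorname{div}(v_\theta\nu_\theta)=0$ and $\iint|v_\theta|^2d\nu_\theta\,d\theta\le\omega^2$. By [AGS08, Theorem 8.3.1], a narrowly continuous solution of this equation with finite second moments satisfies
$$W_2(\nu_0,\nu_1)\le\int_0^1\|v_\theta\|_{L^2(\nu_\theta)}\,d\theta .$$
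The right side is at most $\omega$. ∎

### C.3 Proof of Lemma 9

Let $q(t,x)=x+s_*(t,x)$, and note that $x+\nabla\log p_t(x)=(\alpha_ta-\alpha_t^2x)/\sigma_t^2$. We use (A.2), Assumption 2 and $\sigma_t^{-2}\le1+1/t$. At every queried point,
$$\|q(t,\vartheta)\|\le(2+1/t)(\|\vartheta\|+2R),$$
and, when $t\ge1$,
$$\|q(t,\vartheta)\|\le4Ke^{-t}\|\vartheta\|+4R .$$

Both schemes have the form
$$\vartheta_{n+1}=(1-\tfrac12h_n)\vartheta_n+h_nb_n+\omega_n,$$
where, given the past, $\omega_n$ is centered with covariance at most $2h_nI$.

- For SO, $b_n=q(t_n,\vartheta_n)+\frac14h_n\varphi_2(h_n\hat L)\vartheta_n$.
- For MP, $b_n=q(t_n-\frac12h_n,\vartheta_{n+1/2})+\frac12(\vartheta_n-\vartheta_{n+1/2})$, and $\|\vartheta_{n+1/2}-\vartheta_n\|\le\eta_n\|\vartheta_n\|+2R$.

Put $t_*=2+\log(32K)$, and recall that $h_n\le\eta_n\min(1,t_n)$. For small $\eta_*$, both schemes satisfy
$$\|b_n\|\le\tfrac14\|\vartheta_n\|+CR\quad\text{if }t_n\ge t_*,\qquad\|b_n\|\le\Big(3+\frac3{2t_n}\Big)(\|\vartheta_n\|+CR)\quad\text{for all }n.$$

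Define $O_0=\vartheta_0$ and $O_{n+1}=(1-\frac12h_n)O_n+\omega_n$. Then $\|O_n\|^2\le4d$ by induction. Let $z_n=\|\vartheta_n-O_n\|$. While $t_n\ge t_*$, we have $z_{n+1}\le(1-h_n/4)z_n+Ch_nR$, so $z_{n+1}\lesssim R$. Afterwards,
$$z_{n+1}+C'R\le\Big(1+3h_n+\frac{3h_n}{2t_n}\Big)(z_n+C'R).$$
Since $h_n/t_n\le\log(t_n/t_{n+1})$, the product of these factors up to index $n$ is at most $e^{3t_*}(t_*/t_n)^{3/2}$. The claim follows from $\sigma_{t_n}^2\le t_n$. ∎
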